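# The minimax regret of augmented learning of dynamic treatment regimens under geometric noise has a cross-stage term

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented outcome-weighted learning (AOL) estimates a dynamic treatment regimen from a sequentially randomized trial. It uses linear working models, possibly misspecified, to reduce the second moments of its weights. We determine how much such a reduction can gain. We assume a fixed number of stages, binary treatments, bounded outcomes, known randomization probabilities bounded away from zero, a geometric noise condition, and a local second-moment condition on the weights at the optimal regimen. For least favorable working-model features, we find the minimax regret up to a constant factor, as a function of the sample size, the residual variances and the model dimension. The rate contains a cross-stage term and can be polynomially slower than the single-stage rate of every stage. Our general estimator uses the class parameters and an exhaustive search. Under an ordering condition on the parameters, a polynomial-time procedure attains the same rate without knowing them. We also give a single-stage example in which population least squares residuals cost every weighted classifier a polynomial factor.

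**Keywords:** augmentation; dynamic treatment regimen; geometric noise; minimax regret; outcome-weighted learning; SMARTs

## 1 | INTRODUCTION

Patients with chronic disorders are treated in stages, and each decision can draw on the response to earlier ones. A dynamic treatment regimen (DTR) specifies these decisions, and a sequential multiple assignment randomized trial (SMART) supplies data for learning them [1]. Such trials are expensive, so it matters how efficiently their data can be used.

Outcome-weighted learning (OWL) treats the problem as weighted classification [2,3]. Liu, Wang, Kosorok, Zhao and Zeng [4] proposed AOL, which reduces the variability of the weights through working regression models. As summarized in their Section 2.6, their Theorems A.1–A.3 give AOL the approximation bias of OWL, a smaller stochastic error bound, and a convergence rate. These are upper bounds for one algorithm. They leave open what the best possible gain is, and whether the weights of a stage determine how hard that stage is to learn.

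The usual regularity assumption in this literature is the geometric noise condition of Steinwart and Scovel [5], with exponent $q$. The recent general theory of single-stage OWL gives the rate $n^{-q/(2q+1)}$ under this condition [6]. In binary classification, an additional variance exponent $\theta$ yields $n^{-q/\{(2-\theta)q+1\}}$, up to logarithms [7,8]. Athey and Wager [9] give variance-dependent single-stage bounds with consistently estimated nuisance functions. For several stages, Sakaguchi [10] proves root-$n$ regret for doubly robust backward induction over classes of limited entropy, and Laha et al [11] obtain fast rates under margin conditions. To our knowledge, the minimax gain from a misspecified working model in a multistage trial has not been determined.

We make three contributions. First, we determine this gain under geometric noise and a local second-moment condition, with matching upper and lower bounds and no logarithmic gap. The rate has the classification term above, a term for nearly noiseless outcomes, and a third term that we believe is new. The third term is the worst-case price of fitting the working model, and in it each later stage acts as additional model dimension. Second, under an ordering condition on the stages, we attain the rate adaptively in polynomial time. Third, we show that global least squares residuals, taken at their population values, can make the exponent suboptimal.

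Section 2 describes the setting, the estimators and the results. Section 3 gives examples, and Section 4 discusses limitations. The Appendix contains the proofs.

## 2 | METHODOLOGIES

### 2.1 | Dynamic treatment regimens and augmented weights

We observe $n$ independent subjects over $K$ stages. At stage $k$, a subject with history $H_k$ receives $A_k\in\{-1,1\}$ with known probability $\pi_k=\pi_k(A_k,H_k)$. Both treatments have probability at least $c\in(0,1/2]$. The total reward $Y=R_1+\dots+R_K$ lies in $[0,1]$. We write $E$ for expectation in the trial, and $E_k^d$ for expectation when $A_1,\dots,A_k$ are randomized and the later treatments follow the regimen $d$. We call $(d_{k+1},\dots,d_K)$ a *continuation*.

Let $V_k^d(h)$ be the mean of $Y$ given $H_k=h$ when $d$ is followed from stage $k$ on, and let $\mathcal V(d)=EV_1^d(H_1)$. A star denotes the optimal regimen $d^*$. It is defined backward by
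$$\tau_k(h)=E_k^*(Y\mid H_k=h,A_k=1)-E_k^*(Y\mid H_k=h,A_k=-1),$$
with $d_k^*=1$ exactly when $\tau_k\ge0$. The regret of $d$ is $\mathcal V(d^*)-\mathcal V(d)$. For a set $S$ of stage-$k$ histories and a rule $f$, put
$$1_S=I(H_k\in S),\qquad \mu_k(S)=E\{|\tau_k(H_k)|1_S\},\qquad L_k(f)=\mu_k\{f\ne d_k^*\}.$$

Two known functions of the history are given: tailoring variables $Z_k(h)\in[0,1]^{p_k}$ and working-model features $\phi_k(h)\in\mathbb R^D$. Fix $b\ge1$, and let $\mathcal G_k$ consist of the functions $\beta^T\phi_k$ that are bounded by $b$ in absolute value. The distance to the opposite decision is
$$\Delta_k(h)=\inf\{\|Z_k(h)-Z_k(h')\|_\infty:\ \tau_k(h)\tau_k(h')<0\}.$$
Given $q_k>0$, $\theta_k\in[0,1]$ and $v_k\in[0,b]$, let $\mathcal P$ be the class of laws satisfying the following conditions at every stage.

**(C1)** For some version of $\tau_k$ and all $r>0$, $\ \mu_k\{\Delta_k\le r\}\le b\,r^{p_kq_k}$.

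**(C2)** With $\psi_k(x)=v_kx^{\theta_k}+bx$ and $0^0=1$, every measurable $S$ satisfies
$$\inf_{g\in\mathcal G_k}E_k^*\big[\{Y-g(H_k)\}^21_S\big]\le\psi_k\{\mu_k(S)\}.$$

Condition (C1) is the tail form of the geometric noise condition. Condition (C2) allows the working model to be wrong and concerns only the optimal continuation. The term $bx$ allows for the treatment effect itself, which no function of $H_k$ can remove.

**Remark 1.** Up to a constant, the expectation in (C2) is the smallest second moment on $S$ that augmentation can give the AOL weight at the optimal later rules. That weight is $|R_k+U_{k+1}-s_k(H_k)|/\pi_k$, where
$$U_{K+1}=\sum_{j>k}R_j,\qquad U_j=m_j(H_j)+\frac{I\{A_j=d_j^*(H_j)\}}{\pi_j}\{U_{j+1}-m_j(H_j)\}.$$
By backward induction and the law of total variance, $U_j$ has the same mean given $H_j$ as $U_{K+1}$ has under $d^*$, and no smaller variance. So the second moment is at least the expectation in (C2) with $g=s_k+\sum_{j<k}R_j$. The choice $m_j=s_k-R_k$ gives the reverse inequality up to the factor $c^{-K-1}$.

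Our rate is
$$\varepsilon=\max_{k\le K}\ \max\left\{\Big(\frac{v_k}{n}\Big)^{\frac{q_k}{(2-\theta_k)q_k+1}},\ \ n^{-\frac{q_k}{q_k+1}},\ \ \Big(\frac{D_k}{n^2}\Big)^{\frac{q_k}{2q_k+1}}\right\},\tag{1}$$
where the *effective dimension* of stage $k$ is
$$D_k=\max\Big\{D,\ \max_{j>k}\,(nv_j)^{1/(1+q_j\theta_j)}\Big\}.\tag{2}$$
Define $u_k=n\varepsilon^{2+1/q_k}$, which will serve as the variance budget of stage $k$. By (1),
$$u_k\ge v_k\varepsilon^{\theta_k},\qquad u_k\ge\varepsilon,\qquad nu_k\ge\max\{D_k,\varepsilon^{-1/q_k}\}.\tag{3}$$

The *grid of size* $M\ge1$ at stage $k$ is the coarsest dyadic grid on $[0,1]^{p_k}$ with at least $M$ cells. It has at most $2^{p_k}M$ cells, and it partitions the histories through $Z_k$. Let $\mathcal B_k$ be the grid of size $\varepsilon^{-1/q_k}$, and let $\mathcal F_k$ be the set of rules constant on its cells.

### 2.2 | Learning the continuation together with the augmentation

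AOL evaluates stage $k$ under the estimated optimal later rules. A rule can be nearly optimal in value and still have much noisier outcomes than $d^*$. We therefore treat the continuation as a nuisance parameter and fit it to reduce variance.

If $\varepsilon>1$ or $n<3K$, return any regimen. Otherwise, give each stage three separate batches of $N=\lfloor n/(3K)\rfloor$ subjects. For $k=K,\dots,1$, proceed as follows.

**Step 1.** Let $J_k=\{j>k:q_j>q_k\}$. A *template* $\mathcal T$ marks each cell of each $\mathcal B_j$, $j\in J_k$, as $+1$, $-1$ or free. Let $\mathcal D(\mathcal T)$ be the set of continuations $d$ such that:

- for $j\in J_k$, the rule $d_j$ is constant on the cells of the finer grid of size $nu_k$, and obeys the marks $\pm1$;
- for the other $j>k$, $d_j=\hat d_j$.

**Step 2.** For each ordered pair $f,f'\in\mathcal F_k$, put $S=\{f\ne f'\}$. For each continuation $d$ from Step 1, put
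$$I_d=1_S\,I\{A_k=f(H_k),\ A_j=d_j(H_j)\text{ for all }j>k\}.$$
On the first batch, let $g_d$ minimize the average of $I_d(Y-g)^2$ over $g\in\mathcal G_k$.

**Step 3.** For each triple $(f,f',\mathcal T)$, choose $d\in\mathcal D(\mathcal T)$ to minimize the average of $I_d(Y-g_d)^2$ on the second batch. Put $g=g_d$ and $W=I_d(Y-g)/\prod_{j\ge k}\pi_j$.

**Step 4.** Let $P_N$ denote the average over the third batch, and let $\lambda=\kappa\varepsilon/u_k$ for a small constant $\kappa\le1$ specified in the proof. Compute
$$\operatorname{sc}(f,f')=\max_{\mathcal T}P_N(1_Sg+W-\lambda W^2),\qquad \Gamma(f,f')=\operatorname{sc}(f,f')-\operatorname{sc}(f',f).$$
Take $\hat d_k$ to maximize $\min_{f'}\Gamma(f,f')$ over $f\in\mathcal F_k$.

**Remark 2.** Variances can be learned on a much finer grid than treatment effects. The fine search in Step 3 uses separate data, so Step 4 pays only for the number of coarse templates. Fitting an augmentation to minimize variance is an established idea [12,13], as are variance penalties [14] and estimation by pairwise tests [15].

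### 2.3 | A polynomial-time version

This version keeps the continuation $\hat d$. It combines successive elimination [16] with refitting the working model on the subjects whose treatment is still undecided.

Let $I_{>k}$ indicate that all treatments after stage $k$ follow $\hat d$. To *refit on* $S$ means to regress $Y$ on $\phi_k(H_k)$ by minimum-norm least squares, among the subjects in a batch with $1_SI_{>k}=1$. Truncating the prediction to $[0,1]$ gives $\hat g$, and we put
$$X=A_kI_{>k}(Y-\hat g)\Big/\prod_{j\ge k}\pi_j.$$
Give each stage $\lfloor n/K\rfloor$ subjects, half for each step below, and let $T=\lfloor\log_2(n/K)\rfloor-2$. If $n$ is too small to form the batches, return any regimen.

**Step 1.** Fix a grid and a number $\lambda$, and start with all cells undecided. For $z=T,T-1,\dots,1$, take two new batches of size $2^{T-z}$. Use the first to refit on the union of the undecided cells. On the second, form the sums $\sum X$ and $\sum X^2$ within each undecided cell. If
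$$\Big|\sum X\Big|>\lambda\sum X^2+z/\lambda,$$
assign $\operatorname{sign}(\sum X)$ to that cell. At the end, assign $+1$ to the remaining cells.

Run this procedure, on the same batches, for all grid widths $2^{-i}$ and all $\lambda=c^K2^{-i'-1}$ with $0\le i,i'\le2\lceil\log_2n\rceil$. This gives $M=O(\log^2n)$ candidates.

**Step 2.** Split the other half into $2M$ equal batches. Go through the candidates in a fixed order, keeping one incumbent $f$. For a challenger $f'$, refit on $S=\{f\ne f'\}$ with a new batch. Replace $f$ by $f'$ if $\sum1_Sf'(H_k)X>0$ on another new batch. The last incumbent is $\hat d_k$.

### 2.4 | Summary of theoretical results

Throughout, $C$ denotes positive constants that depend only on $K$, $c$, $b$ and $(p_k,q_k)_{k\le K}$. We assume $1\le D\le n$.

**Theorem 1 (minimax regret).**

(a) For any design, tailoring variables and features as in Section 2.1, any law in $\mathcal P$ and any $z\ge1$, the estimator of Section 2.2 satisfies
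$$\mathcal V(d^*)-\mathcal V(\hat d)\le Cz\varepsilon$$
with probability at least $1-e^{-z}$. In particular, its expected regret is at most $C\varepsilon$.

(b) There is a trial structure, with balanced randomization and features that are $D$ indicator variables, for which every estimator $\hat d$ satisfies
$$\sup_{P\in\mathcal P}E\{\mathcal V(d^*)-\mathcal V(\hat d)\}\ge\varepsilon/C.$$

**Theorem 2 (adaptation in polynomial time).** Suppose that for each $k<j$, either $q_j\le q_k$, or both $v_j\le v_k$ and $\theta_j\ge\theta_k$. Then the estimator of Section 2.3 has expected regret at most $C\varepsilon$ on $\mathcal P$. It does not use $b$, $q_k$, $v_k$ or $\theta_k$, and its number of arithmetic operations is polynomial in $n$.

**Proposition 3 (global residuals can lose a polynomial factor).** Let $K=1$, $\pi=1/2$, $H=Z\in[0,1]^p$, $\phi=(1,Z)$, $v=0$ and $b=4^{pq}$. Let $s$ be the population least squares fit of $Y$ on $\phi$. Consider any estimator that uses only the covariates $Z$, the weights $|Y-s(Z)|/\pi$ and the labels $A\operatorname{sign}\{Y-s(Z)\}$. Its worst-case expected regret on $\mathcal P$ is at least $n^{-q/(2q+1)}/C$.

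On the same class, Theorem 2 gives the faster rate $n^{-q/(q+1)}$.

The lower bound for the third term of (1) hides rare informative subjects among common uninformative ones, whose outcomes look noisy only because a nuisance parameter is unknown. It adapts a device from distribution testing [17].

## 3 | EXAMPLES

**Second moments only.** If the stage-$k$ AOL weight has second moment at most $v_k$, with $g\in\mathcal G_k$ in Remark 1, then (C2) holds with $\theta_k=0$. When all $\theta_k=0$, the rate is of order
$$\max_k\left[\Big\{\frac{\max_{j\ge k}v_j+D/n}{n}\Big\}^{q_k/(2q_k+1)}+n^{-q_k/(q_k+1)}\right].$$
This quantifies the efficiency gain in [4]. Fitting the working model adds $D/n$ to the variance, and stage $k$ is governed by the largest variance from stage $k$ onward.

**Fast rates.** If $P(|\tau_k|\le t)\le Bt^\alpha$ for all $t>0$, then $P(H_k\in S)\le Bt^\alpha+\mu_k(S)/t$. So (C2) holds with $g=0$, $\theta_k=\alpha/(1+\alpha)$ and $v_k=B+1$. A margin condition is not necessary, however. If some $g\in\mathcal G_k$ has $E_k^*\{(Y-g)^2\mid H_k\}\le b|\tau_k|$, then $v_k=0$.

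**Two stages can be harder than either one.** Fix $D$ and take $v_1=v_2=1$, $(q_1,\theta_1)=(1,1)$ and $(q_2,\theta_2)=(2,1/8)$. The single-stage minimax rates for these parameters are $n^{-1/2}$ and $n^{-8/19}$. In the two-stage problem $D_1$ is of order $n^{4/5}$, and the minimax rate is $n^{-2/5}$, which is slower than both.

## 4 | DISCUSSION

Under (C1) and (C2), a small variance at the optimal regimen helps only to the extent that it can be reproduced from data. One must learn both the working model and a continuation with stable outcomes, and (2) puts these two costs on one scale.

The results have limits. The constants can grow exponentially with $K$ and $p_k$, and we have not studied performance at the sample sizes of actual trials. The lower bound uses least favorable features, so a particular working model may cost less. Our estimators use partitions, and we make no optimality claim for support vector machines. We do not know whether (1) can be attained adaptively, or in polynomial time, for all values of the parameters.

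## APPENDIX: PROOFS

### A.1 | Preliminary facts

In the upper bounds we may assume that $\varepsilon\le1$ and that $n$ exceeds a constant, since regret is at most 1 and $\varepsilon\ge1/n$. The inequality $x^\theta\le\varepsilon^\theta(1+x/\varepsilon)$ and (3) give
$$\psi_k(x)\le Cu_k(1+x/\varepsilon).\tag{4}$$

By telescoping, $V_k^*-V_k^d$ is the conditional mean under $d$ of $\sum_{j\ge k}|\tau_j|I(d_j\ne d_j^*)$. With positivity, this gives
$$V_k^*-V_k^d\ge|\tau_k|I(d_k\ne d_k^*),\qquad E(V_k^*-V_k^d)\le C\sum_{j\ge k}L_j(d_j).\tag{5}$$

Call a cell *mixed* if $\tau_k$ takes both strict signs on it. In a mixed cell, $\Delta_k$ is at most the cell width wherever $\tau_k\ne0$. By (C1),
$$\text{the mixed cells of the grid of size }M\text{ have }\mu_k\text{-measure at most }bM^{-q_k}.\tag{6}$$
Hence some $f^\circ\in\mathcal F_k$ has $L_k(f^\circ)\le b\varepsilon$.

**Lemma A.1.** For every continuation $d$ and set $S$,
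$$\inf_{g\in\mathcal G_k}E_k^d\{(Y-g)^21_S\}\le C\Big[\psi_k\{\mu_k(S)\}+\sum_{j>k}\psi_j\{L_j(d_j)\}\Big].$$

*Proof.* Fix $g$. Let $e_j$ be the expectation on the left when $d$ is used at stages $k+1,\dots,j$ and $d^*$ afterward. Given $H_j=h$, put $M_a(t)=E_j^*\{(Y-t)^2\mid H_j=h,A_j=a\}$. Two applications of Minkowski's inequality give
$$M_{-a}(t)^{1/2}\le M_{-a}(t')^{1/2}+|t-t'|\le M_{-a}(t')^{1/2}+M_a(t')^{1/2}+M_a(t)^{1/2}.$$
Use this on $\{d_j\ne d_j^*\}$ with $a=d_j^*(h)$, $t=g(H_k)$ and $t'=g'(h)$, where $g'\in\mathcal G_j$. Squaring and using positivity,
$$e_j\le3e_{j-1}+3c^{-K}E_j^*\{(Y-g')^2I(d_j\ne d_j^*)\}.$$
Minimize over $g'$ by (C2), iterate over $j$, and apply (C2) to $e_k$. ∎

We also use two facts about least squares with $s$ independent observations.

**(LS1)** Let $\mathcal G$ be a compact convex subset of a function space of dimension at most $D$. Suppose its members and the response are bounded by $b$. With probability at least $1-e^{-x}$, least squares over $\mathcal G$ has excess risk at most $C(D+x)/s$. This is [18, Corollary 5.3], with the bound $(Dr/s)^{1/2}$ on the local Rademacher complexity at squared radius $r$.

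**(LS2)** For a response in $[0,1]$, linear least squares truncated to $[0,1]$ has expected risk at most $4\inf_\beta E(Y-\beta^T\phi)^2+2D/(s+1)$.

The second fact follows from a standard leave-one-out argument (see [19]). Among $s+1$ observations, the leverages sum to at most $D$, so at most $2D$ of them exceed $1/2$. Each of those observations has truncated leave-one-out loss at most 1. For every other observation, the leave-one-out residual is at most twice the ordinary residual in absolute value. Summing and using exchangeability proves the claim.

We apply both facts after multiplying the response and the features by an indicator.

### A.2 | Proof of Theorem 1(a)

Fix $k$ and condition on the data used for later stages. Put $\rho=z\varepsilon+\sum_{j>k}L_j(\hat d_j)$. We show that $L_k(\hat d_k)\le C\rho$ with probability at least $1-e^{-z}/K$. Backward induction and (5) then prove the result.

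*The fitted variance.* The logarithm of the number of triples $(f,f',\mathcal T)$ is at most $C\varepsilon^{-1/q_k}$, because $q_j>q_k$ for $j\in J_k$. The logarithm of the number of continuations is at most $Cnu_k$.

Apply (LS1) to the first batch, and Bernstein's inequality for bounded nonnegative losses to the second. By a union bound and (3), with probability at least $1-e^{-z}/(2K)$, every triple satisfies
$$EW^2\le C\min_{d\in\mathcal D(\mathcal T)}\inf_{g\in\mathcal G_k}E\{I_d(Y-g)^2\}+Czu_k.\tag{7}$$
In this subsection, expectations are over a new subject. Note that $E\{I_d(Y-g)^2\}\le E_k^d\{(Y-g)^21_S\}$.

Let $\mathcal T^\circ$ leave the mixed cells free and mark every other cell with a treatment that is optimal throughout it. By (6), *every* $d\in\mathcal D(\mathcal T^\circ)$ has $L_j(d_j)\le b\varepsilon$ for $j\in J_k$.

Applying (6) to the finer grids, *some* $d\in\mathcal D(\mathcal T^\circ)$ has $L_j(d_j)\le b(nu_k)^{-q_j}$ for all $j\in J_k$. By (2) and (3), $(nu_k)^{1+q_j\theta_j}\ge nv_j$. For this $d$, therefore,
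$$\psi_j\{L_j(d_j)\}\le bv_j(nu_k)^{-q_j\theta_j}+b^2\varepsilon\le Cu_k\qquad(j\in J_k).$$
For the other $j>k$ we have $u_j\le u_k$, so (4) gives $\psi_j\{L_j(\hat d_j)\}\le Cu_k\rho/\varepsilon$.

Also $\mu_k\{f^\circ\ne f\}\le L_k(f)+b\varepsilon$. Lemma A.1, (4) and (7) now show that, for every $f$, the triple $(f^\circ,f,\mathcal T^\circ)$ satisfies
$$\lambda EW^2\le C_0\kappa\{L_k(f)+\rho\},\tag{8}$$
where $C_0\ge1$ does not depend on $\kappa$. Choose $\kappa=1/(6C_0)$.

*The scores.* For a triple $(f,f',\mathcal T)$ with fitted $(d,g)$, define
$$r=E\{1_S(V_k^*-V_k^{(f,d)})\},\qquad G=1_S(g-V_k^*)+W-\lambda W^2.$$
Since $E(W\mid H_k)=1_S(V_k^{(f,d)}-g)$,
$$G=\{W-E(W\mid H_k)\}-1_S(V_k^*-V_k^{(f,d)})-\lambda W^2.$$
Thus $EG=-(r+\lambda EW^2)$. Since $|W|\le C$ and $\lambda\le1$, we have $|G|\le C$ and
$$\operatorname{var}G\le C(EW^2+r)\le C|EG|/\lambda.$$
By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}/(2K)$, every triple satisfies
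$$|P_NG-EG|\le\tfrac12|EG|+\frac{Cz\varepsilon^{-1/q_k}}{\lambda n}\le\tfrac12|EG|+Cz\varepsilon.\tag{9}$$

*The comparison.* The term $P_N(1_SV_k^*)$ cancels in $\Gamma$, so we may compute both scores from $G$.

For $(f^\circ,f,\mathcal T^\circ)$, inequality (5) gives $r\le C\rho$, whichever member of $\mathcal D(\mathcal T^\circ)$ was fitted. By (8) and (9), $P_NG\ge-L_k(f)/4-C\rho$.

For $(f,f^\circ,\mathcal T)$ with any $\mathcal T$, inequality (5) gives $r\ge L_k(f)-b\varepsilon$. By (9), $P_NG\le-L_k(f)/2+C\rho$.

Hence, for a constant $C_1$,
$$\Gamma(f^\circ,f)\ge L_k(f)/4-C_1\rho\qquad\text{for all }f\in\mathcal F_k.$$
The choice of $\hat d_k$ implies $\Gamma(\hat d_k,f^\circ)\ge\min_f\Gamma(f^\circ,f)\ge-C_1\rho$. Antisymmetry of $\Gamma$ now gives $L_k(\hat d_k)\le8C_1\rho$. ∎

### A.3 | Proof of Theorem 1(b)

Replacing each $v_k$ by $\min(v_k,1)$ shrinks the class and changes $\varepsilon$ by at most a constant factor. So assume $v_k\le1$, which gives $\varepsilon\le1$ and $D_k\le n$. Let stage $k$ attain the maximum in (1), and put $\delta=\eta\varepsilon$ for a small constant $\eta>0$.

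We use the squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$. It is subadditive over independent components. If it is at most $1/4$, every test between the two laws has average error at least $1/4$.

*The common structure.* Randomization is balanced, and only the last reward can be nonzero. The baseline record is $(Z_1,\dots,Z_K,F)$ with $F\in\{0,\dots,D\}$.

Some stages are designated *gates*. The only new covariate at stage $l$ is $F_l$. It equals $F$ if treatment $+1$ was given at all earlier gates, and is 0 otherwise. The features at stage $l$ are the indicators of $F_l=1,\dots,D$.

If $F=0$, or if $-1$ is given at any gate, then $Y=0$. Otherwise $Y=(2+\xi)/4$, with $\xi\in\{-1,0,1\}$ specified below. Unspecified tailoring variables are zero, and we take $\tau_l=0$ off the support.

At a gate $l$, treatment $-1$ gives $Y=0$. So $\tau_l\ge0$ and $E_l^*(Y^2\mid H_l)\le\tau_l$, and both conditions hold there with $g=0$.

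Given $F\ne0$, let $Z_k$ be uniform on the centers of a regular grid with $m=\lfloor\delta^{-1/(p_kq_k)}\rfloor^{p_k}$ cells, independently of the other baseline variables. Then $2^{-p_k}\delta^{-1/q_k}\le m\le\delta^{-1/q_k}$. Each cell $B$ has an independent uniform sign $\sigma_B$.

In every construction below, $\sigma_B\tau_k\ge0$ on $B$, and $\mu_k$ has total mass at most $\delta\le m^{-q_k}$. Distinct centers are at least $m^{-1/p_k}$ apart, so (C1) holds at stage $k$.

A regimen determines a treatment sequence from the baseline record. We regard the stage-$k$ entry of this sequence as a guess of $\sigma_B$.

**Case 1: $\varepsilon$ equals the first or second term of (1).** All stages but $k$ are gates. Let $F=1$ with probability $w=\max(v_k\delta^{\theta_k},\delta)$, and $F=0$ otherwise. Let $\xi=\pm1$ have mean $h\sigma_BA_k$, where $h=\delta/(2w)$.

For a set $S$, write $P(H_k\in S,F_k\ne0)=4wx$, so that $x\le1/4$ and $\mu_k(S)=x\delta$. With $g=I(F_k=1)/2$, the expectation in (C2) is $wx/4$. This is at most $\psi_k(x\delta)$, so the law is in $\mathcal P$.

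Two sample laws that differ in one sign have squared Hellinger distance at most
$$2nwh^2/m\le Cn\delta^{2+1/q_k}/w\le C\eta.$$
A wrong guess in one cell costs at least $wh/(2m)$. For small $\eta$, the average regret is therefore at least $wh/8=\delta/16$.

**Case 2: $\varepsilon$ equals the third term.** Here $\varepsilon^{2+1/q_k}=D_k/n^2$ and $\varepsilon^{1+1/q_k}\ge1/n$, so $n\varepsilon\le D_k$.

Subjects with $F\ne0$ belong to one of $M$ *levels*, where $D_k/C\le M\le D_k$. Put $h=n\delta/M\le C\eta$, and take $\eta$ small enough that $h\le1$. Independently, each level $i$ is *common* or *rare* with probability $1/2$ each, and has a uniform sign $\zeta_i$.

Give weight 1 to each common level, weight $h$ to each rare level, and weight $9n$ to $F=0$. Divide by the total weight $\Lambda\in[9n,10n]$ to obtain probabilities. There are two constructions.

*(i) $D_k=D$.* Take $M=D$, let $F$ be the level, and make all stages but $k$ gates. At a common level, $\xi=\zeta_i$. At a rare level, $\xi=\pm1$ has mean $\sigma_BA_k/2$.

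*(ii) $D_k=(nv_j)^{1/(1+q_j\theta_j)}$ for some $j>k$.* Take $M=\lfloor D_k^{1/p_j}\rfloor^{p_j}$. Subjects at level $i$ have $F=1$, and $Z_j$ is the $i$th center of a regular grid with $M$ cells. All stages but $k$ and $j$ are gates. Put $\gamma=\frac12\min(1,nD_k^{-1-q_j})$.

- At a common level, $\xi=0$ if $A_j=\zeta_i$. Otherwise $\xi=\pm1$ has mean $-\gamma$.
- At a rare level, $\xi=\pm1$ has mean $\sigma_BA_k/2-\gamma I(A_j\ne\zeta_i)$.

*The conditions at stage $j$ in (ii).* When $F_j\ne0$, we have $\tau_j=\zeta_i\gamma/4$. The total mass of $\mu_j$ is at most $\gamma D_k/n\le M^{-q_j}$, which gives (C1).

For (C2), put $s=P(H_j\in S,F_j\ne0)\le D_k/n$. With $g=I(F_j=1)/2$, the expectation is at most $s/16$, while $\mu_j(S)=\gamma s/4$. If $\gamma=1/2$, then $b\mu_j(S)\ge s/8$. Otherwise $\mu_j(S)=xD_k^{-q_j}$ with $x=ns/(8D_k)\le1$, and
$$v_j\mu_j(S)^{\theta_j}\ge xv_jD_k^{-q_j\theta_j}=xD_k/n=s/8.$$

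*The conditions at stage $k$.* Consider histories with $F_k\ne0$. At common levels $\tau_k=0$, and under the optimal continuation $Y$ equals $(2+\zeta_i)/4$ in (i) and $1/2$ in (ii). Some $g\in\mathcal G_k$ takes these values and equals $1/2$ at rare levels. At rare levels $\tau_k=\sigma_B/4$ and $(Y-g)^2=1/16$. So (C2) holds, and $\mu_k$ has total mass at most $Mh/n=\delta$.

*Testing one sign.* Suppose first that the number of subjects is Poisson with mean $\Lambda$. The records at the different levels then form independent Poisson processes, each with total intensity 1 or $h$. They remain independent after averaging over the types and the $\zeta_i$. The records with $F=0$ have a fixed law.

Fix a cell $B$ and a level $i_0$. Condition on $i_0$ being rare and on the signs of all other cells. For a level $i\ne i_0$, let $P_\pm$ be the averaged laws of its records when $\sigma_B=\pm1$. They differ only through the rare component. There are three kinds of configuration.

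1. Configurations with no subject in $B$ have the same probability under both laws.
2. Suppose the level has exactly one subject, who is in $B$. The probabilities differ only if all gates were passed and $\xi=\pm1$. There are at most $2^{K+1}$ such configurations, and each has $|P_+-P_-|\le h/m$. The common component gives each of them probability at least $e^{-1}2^{-K}/(16m)$. Since $(\sqrt{P_+}-\sqrt{P_-})^2\le(P_+-P_-)^2/P_+$, they contribute at most $Ch^2/m$.
3. Configurations with two or more subjects, at least one of them in $B$, have probability at most $h^2/m$ at a rare level. They contribute at most $\sum|P_+-P_-|\le h^2/m$.

Level $i_0$ contributes at most $2h$. The total squared Hellinger distance is thus at most
$$C(Mh^2/m+h)\le C(n^2\delta^{2+1/q_k}/D_k+\eta)\le C\eta.$$
For small $\eta$, every guess of $\sigma_B$ from the Poisson sample errs with probability at least $1/4$.

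An estimator designed for $n$ subjects can be run on $n$ randomly chosen members of the Poisson sample. By Chebyshev's inequality, that sample is too small with probability at most $9/64$. So, given that $i_0$ is rare, the estimator's guess at the baseline record $(B,i_0)$ errs with probability at least $1/4-9/64>1/10$.

Each such error costs at least $h/(4\Lambda m)$. Summing over the $mM$ pairs $(B,i_0)$, the average regret is at least
$$mM\cdot\frac12\cdot\frac1{10}\cdot\frac{h}{40nm}=\frac{\delta}{800}.\qquad∎$$

### A.4 | Proof of Theorem 2

Condition on the data used for later stages, and put $\rho=\varepsilon+\sum_{j>k}L_j(\hat d_j)$. Let $r(f)=E(V_k^*-V_k^{(f,\hat d)})$. Let $\tilde\tau=E(X\mid H_k)$, which is the treatment contrast under the continuation $\hat d$ and does not depend on $\hat g$. By (5) and positivity,
$$L_k(f)\le r(f),\qquad r(f^\circ)\le C\rho,\qquad E|\tilde\tau-\tau_k|\le C\rho.$$
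By backward induction and (5), it suffices to show that $Er(\hat d_k)\le C\rho$.

The ordering condition and (4) give $\psi_j(x)\le Cu_k(1+x/\varepsilon)$ for all $j\ge k$. By Lemma A.1, (LS2) and (3), refitting on $S$ with $s$ subjects gives
$$E(X^21_S)\le C(u_k/\varepsilon)\{\mu_k(S)+\rho n/s\},$$
where the expectation includes the fitting batch.

We have $1/n\le\varepsilon/u_k\le1$ and $\varepsilon^{-1/q_k}\le n$. So, for $n$ above a constant, one candidate uses the grid $\mathcal B_k$ and a value $\lambda\ge\varepsilon/(Cu_k)$ such that
$$\lambda E(X^21_S)\le\{\mu_k(S)+\rho n/s\}/6\qquad\text{for all }S\text{ and }s\le n.\tag{10}$$
Its number of cells $m$ satisfies $m/(\lambda n)\le C\varepsilon$.

*Step 1 for this candidate.* Put $\nu_B=E(\tilde\tau1_B)$. For a union $S$ of cells, (6) gives $\mu_k(S)\le\sum_{B\subset S}|\nu_B|+C\rho$.

Consider round $z$, with batch size $s=2^{T-z}$, so that $n/s\le C2^z$. Condition on the past and on $\hat g$. If $B$ remains undecided, then
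$$s|\nu_B|\le\Big|\sum X-s\nu_B\Big|+\lambda\sum X^2+z/\lambda.$$
Take expectations, and use $E|\sum X-s\nu_B|\le\{sE(X^21_B)\}^{1/2}$ and the arithmetic–geometric mean inequality. This gives
$$|\nu_B|\,P(B\text{ remains})\le\tfrac32\{\lambda E(X^21_B)+z/(\lambda s)\}.$$
Let $y_z$ be the expected sum of $|\nu_B|$ over the cells undecided after round $z$, with $y_{T+1}\le1$. By (10), $y_z\le y_{z+1}/4+Cz2^z\rho$. Hence $y_1\le4^{-T}+C\rho\le C\rho$.

Next, $|\lambda X|\le1/2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. By Markov's inequality, $B$ receives the sign opposite to $\nu_B$ in round $z$ with probability at most $e^{-z-\lambda s|\nu_B|}$. So the expected sum of $|\nu_B|$ over wrongly decided cells is at most
$$\sum_z\frac{me^{-z}}{\lambda2^{T-z}}\le C\varepsilon\sum_z(2/e)^z\le C\varepsilon.$$
For the resulting rule $f$, the difference $r(f)-r(f^\circ)$ is at most the sum of $|\nu_B|$ over wrong and undecided cells. Thus $Er(f)\le C\rho$.

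*Step 2.* Condition on the two rules being compared, and let their values of $r(\cdot)$ be $r$ and $r+\gamma$, with $\gamma\ge0$. Their disagreement set has $\mu_k(S)\le2r+\gamma$, and the batch size satisfies $s\ge n/(CM)$. By (10), $\lambda E(X^21_S)\le a+\gamma$, where $a=2r+CM\rho$.

The summands in the comparison have mean $r(f)-r(f')$. By Chebyshev's inequality, the expected excess of the winner over $r$ is at most
$$\min\Big\{\gamma,\frac{a+\gamma}{\lambda s\gamma}\Big\}\le\Big(\frac a{\lambda s}\Big)^{1/2}+\frac1{\lambda s}\le\frac a{M^2}+\frac{2M^2}{\lambda s}.$$
So the winner has expected $r(\cdot)$ at most $(1+2/M)r+C\rho/M+CM^3/(\lambda n)$. Iterating from the entry of the candidate above,
$$Er(\hat d_k)\le C\{\rho+M^4/(\lambda n)\}\le C(\rho+M^4\varepsilon^{1+1/q_k}).$$
Since $v_j\le b$ and $D\le n$, we have $\varepsilon\le C\max_jn^{-q_j/(2q_j+1)}$. As $M=O(\log^2n)$, it follows that $M^4\varepsilon^{1/q_k}\le C$, which proves the regret bound.

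Each stage needs $O(\log^3n)$ regressions, and only cells containing observations must be stored. The number of operations is therefore polynomial. ∎

### A.5 | Proof of Proposition 3

Let $m=\lceil n^{1/\{p(2q+1)\}}\rceil^p$ and $h=m^{-q}/2$, and let $Y\in\{0,1\}$.

- With probability $1/4$, $Z$ is uniform on the centers of the $m$ congruent subcubes $B$ of $[1/4,3/4]^p$. There, $P(Y=1\mid Z,A)=hI(A=\sigma_B)$ for signs $\sigma_B$.
- Otherwise, $Z$ is $(0,\dots,0)$ or $(1,\dots,1)$ with equal probability. There, $Y=1$ under $A=1$, and $P(Y=1\mid Z,A=-1)=(1-h)/3$.

In both regions $E(Y^2\mid Z)\le|\tau|$, so (C2) holds with $v=0$. The centers have $\Delta\ge m^{-1/p}/4$ and total $\mu$-mass $h/4$, and the corners have $\Delta\ge1/4$. So (C1) holds with $b=4^{pq}$.

We have $EY=1/2$. Also, $E(Y\mid Z)$ is constant in each region, and $Z$ has the same mean in both. Hence $s=1/2$ almost surely, and every weight equals 1. In cell $B$, the label equals $\sigma_B$ with probability $(1+h)/2$.

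Two laws of the permitted data that differ in one sign have squared Hellinger distance at most $nh^2/(2m)\le1/8$. A wrong decision in one cell costs $h/(4m)$. The regret averaged over uniform signs is therefore at least $h/16\ge n^{-q/(2q+1)}/C$. ∎
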